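# The Worst-Case Ratio of the Warm-Start Strategy for ℓ₀-Norm Regularized Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares clustering with a weighted $\ell_0$-norm penalty can be approached by smoothing the penalty and tracking a local solution while the smoothing is removed. The worst-case ratio between the resulting objective value and the optimum is determined up to logarithmic factors. For $m$ samples in $\mathbb R^n$ with Gaussian weights, the ratio is $m^{6n/(7n+2)}$. For arbitrary weights that differ by a factor of at most $\kappa$, it is $\min\{m,\sqrt\kappa\}$ in every dimension. The upper bounds hold for any descent method that returns stationary points. The Gaussian lower bound is attained along a smooth curve of nondegenerate local minimizers, so it persists however slowly the smoothing is removed.

## 1 Motivation

Clustering can be formulated as a penalized regression problem [9, 13]. Each of the samples $x_1,\dots,x_m\in\mathbb R^n$ receives a centroid $z_i$, and a penalty encourages centroids to coincide. Cristofari [5] based a data filter on the model

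$$\min_{z\in\mathbb R^{mn}}\ \phi(z)=\sum_{i=1}^m\|x_i-z_i\|^2+\lambda\sum_{i<j}w_{ij}\,\mathbf 1[z_i\ne z_j],\tag{1}$$

using Gaussian weights $w_{ij}=\exp(-\gamma\|x_i-x_j\|^2)$ in the experiments. The indicator is replaced there by $1-\exp(-\alpha\|z_i-z_j\|^2)$, and the limit points of *global* minimizers, as $\alpha\to\infty$, are proved to solve (1).

The algorithm in [5], however, does not compute global minimizers. It increases $\alpha$ gradually and runs a *local* method from the previous solution. Here, we ask how far from optimal this warm-start strategy can end, and how the answer depends on the weights.

The strategy is a form of graduated non-convexity. That idea goes back to Blake and Zisserman [2], who analyzed their version on special one-dimensional signals, such as an isolated step. Leclerc [12] used the same exponential smoothing for image partitioning, and Shah and Koltun [15] used a related scheme for clustering. General analyses of continuation either assume that the smoothed problems have a favorable structure [8] or give bounds in terms of a problem-specific complexity [14]. Combinatorial methods are better understood. With a finite set of admissible centroids, (1) can be approximated within a factor of 2 [3, 11], and graph cuts have statistical guarantees for scalar data [6]. We know of no earlier worst-case ratio for the warm-start strategy on (1).

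We determine this ratio up to powers of $\ln m$. For Gaussian weights it is

$$m^{6n/(7n+2)}.$$

The exponent is $2/3$ on the line and $5/7$ in the plane, and it tends to $6/7$ as the dimension grows. For arbitrary weights with $\max w_{ij}\le\kappa\min w_{ij}$, the ratio is $\min\{m,\sqrt\kappa\}$. Thus Gaussian weights improve the worst case of unrestricted weights by a power of $m$. Scaling the data into a fixed box, as is done in [5], makes the ratio polylogarithmic in each fixed dimension.

The upper bounds come from viewing a stationary point as a flow between the samples. If the objective value is large and grows quickly with $\alpha$, this flow contains a long path that meets few optimal clusters. The weights limit the possible shapes of such a path.

Section 2 defines the strategy and gives two properties of stationary points. The upper bounds are proved in Section 3, and matching instances are constructed in Section 4. Section 5 contains final remarks.

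Throughout, $m\ge2$, samples may be repeated, $\|\cdot\|$ is the Euclidean norm and $D=\max_{i,j}\|x_i-x_j\|$. Indices are called nodes, pairs $e=\{i,j\}$ of distinct indices are called edges, and $\omega_e=\omega_{ij}=\lambda w_{ij}$. We put $\Lambda=1+\ln m$. The letter $C$ denotes positive constants that may change from line to line and depend only on the smoothing function, not on $n$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$.

## 2 The Model

### 2.1 The Smooth Problems and the Warm-Start Strategy

We consider the approximations

$$g(z;\alpha)=\|x-z\|^2+\sum_{i<j}\omega_{ij}\,\rho\bigl(\alpha\|z_i-z_j\|^2\bigr),\qquad\alpha>0.\tag{2}$$

The function $\rho\in C^2[0,\infty)$ is fixed and concave, and it satisfies

$$\rho(0)=0,\qquad\rho(\infty)=1,\qquad\rho'>0,\qquad\rho'(u)+|\rho''(u)|\le C(1+u)^{-2}.$$

This covers the choice $1-\exp(-u)$ of [5] and the Geman–McClure function $u/(1+u)$ [7]. For $u,s\ge0$, these assumptions give

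$$u\rho'(u)\le\rho(u),\qquad u^{3/2}\rho'(u)\le C\rho(u),\qquad s\rho'(s^2)\le C(1+s)^{-3}.\tag{3}$$

**Definition 1.** A *schedule* is a positive sequence $\alpha_t\to\infty$ with $\alpha_1D^2\le1$ and $\alpha_t<\alpha_{t+1}\le2\alpha_t$. A *warm-start sequence* is a sequence $\{z^t\}$ such that, for all $t\ge1$,

$$\nabla_zg(z^t;\alpha_t)=0,\qquad g(z^{t+1};\alpha_{t+1})\le g(z^t;\alpha_{t+1}).$$

The local method may therefore be any procedure that returns a stationary point no worse than its starting point.

Let $\phi^*=\min\phi$. We consider only instances with $\phi^*>0$.

**Definition 2.** The *worst-case ratio* of a class of instances is the supremum of $\phi(\bar z)/\phi^*$ over its instances, all schedules, and all limit points $\bar z$ of warm-start sequences. For instances with at most $m$ samples in $\mathbb R^n$ and any $\lambda>0$, we denote it by

- $\mathcal R_\kappa(m,n)$ if $\max w_{ij}\le\kappa\min w_{ij}$, where $1\le\kappa\le\infty$ and $\kappa=\infty$ allows all nonnegative weights;
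- $\mathcal R_{\rm Gauss}(m,n)$ if $w_{ij}=\exp(-\gamma\|x_i-x_j\|^2)$ for some $\gamma>0$.

Global minimizers of (2) form a warm-start sequence, which is bounded by Lemma 1 below. Hence these ratios are at least 1.

**Remark 1.** Multiplying $x,z$ by $a>0$, $\lambda$ by $a^2$, and $\alpha,\gamma$ by $a^{-2}$ multiplies $\phi$ and $g$ by $a^2$. So $\mathcal R_{\rm Gauss}$ does not change if $\gamma$ is prescribed. Alternatively, we may use the scaling to arrange $\phi^*=1$.

### 2.2 Properties of the Stationary Points

For given $z$ and $\alpha$, put

$$u_{ij}=\alpha\|z_i-z_j\|^2,\qquad c_{ij}=\alpha\,\omega_{ij}\,\rho'(u_{ij}).$$

Stationarity means that

$$x_i-z_i=\sum_{j\ne i}c_{ij}(z_i-z_j),\qquad i=1,\dots,m.\tag{4}$$

The convex hull property below was proved for local minimizers in [5, Proposition 1].

**Lemma 1.** *If (4) holds with any symmetric nonnegative coefficients, then $\sum_iz_i=\sum_ix_i$ and every $z_i$ lies in the convex hull of the samples.*

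*Proof.* Summing (4) gives the first claim. Given $a\in\mathbb R^n$, let $i$ maximize $a^Tz_i$. Then (4) gives $a^Tx_i\ge a^Tz_i$. Thus no hyperplane strictly separates a centroid from the samples. ∎

Until the end of Section 3, we assume $\phi^*=1$ and fix a global minimizer $y$ of (1). A *cluster* is a maximal set of nodes on which $y_i$ is constant. An edge is *cut* if it joins different clusters. Then

$$\|x-y\|^2+\sum_{e\text{ cut}}\omega_e=1.\tag{5}$$

Each $y_i$ is the mean of the samples in its cluster, since otherwise passing to the means would decrease $\phi$.

**Lemma 2.** *There is a constant $C_1\ge1$, depending only on $\rho$, such that $g(z;\alpha)\le C_1$ whenever $z$ is stationary and $\alpha\|z_i-y_i\|^2\le1$ for all $i$.*

*Proof.* Let $v=z-y$. Multiplying (4) by $v_i$ and summing, we get

$$\sum_{i<j}c_{ij}(z_i-z_j)^T(v_i-v_j)=(x-z)^T(z-y)\le\tfrac12\bigl(1-\|x-z\|^2\bigr).$$

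By (3), the term of a cut edge has absolute value at most $2\omega_e\sqrt{u_e}\,\rho'(u_e)\le C\omega_e$. On any other edge, $v_i-v_j=z_i-z_j$ and $u_e\le4$. Its term is therefore

$$\omega_eu_e\rho'(u_e)\ge\frac{\rho'(4)}{\rho'(0)}\,\omega_e\rho(u_e).$$

By (5), both $\|x-z\|^2$ and the penalty of the uncut edges are at most $C$. The penalty of the cut edges is at most 1. ∎

## 3 The Upper Bounds

In Subsections 3.1 and 3.2, $z$ is a stationary point of $g(\cdot\,;\alpha)$, and

$$h=\alpha^{-1/2},\qquad F=g(z;\alpha),\qquad A=\alpha\,\frac{\partial g}{\partial\alpha}(z;\alpha)=\sum_{i<j}c_{ij}\|z_i-z_j\|^2.$$

By (3), $A\le F$. We show that $A/F$ is small once $F$ exceeds the claimed ratio. In Subsection 3.3, this estimate is integrated along the schedule.

### 3.1 The Flow of a Stationary Point

We first pass to one dimension by a random projection, in the manner of [10].

**Lemma 3.** *There is a linear map $\ell\colon\mathbb R^n\to\mathbb R$ that increases no distance between the $3m$ points $x_i,y_i,z_i$ and satisfies*

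$$\sum_{i<j}c_{ij}\,\ell(z_i-z_j)^2\ge\frac{A}{C\Lambda}.$$

*Proof.* We may assume $A>0$. Let $\nu$ be a standard Gaussian vector and $Y=\sum_{i<j}c_{ij}(\nu^T(z_i-z_j))^2$. Then $\mathbb EY=A$, and $\mathbb EY^2\le3A^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\mathbb P(Y\ge A/2)\ge1/12$.

Put $\beta^2=2\ln(120m^2)$. For each of the at most $9m^2/2$ differences $v$ of the given points,

$$\mathbb P\bigl(|\nu^Tv|>\beta\|v\|\bigr)\le\frac{2}{120m^2}.$$

Since $9/120<1/12$, some $\nu$ avoids all these events and has $Y\ge A/2$. Take $\ell(v)=\nu^Tv/\beta$. ∎

Write $\xi_i=\ell(x_i)$, $\eta_i=\ell(y_i)$ and $\zeta_i=\ell(z_i)$. For $e=\{i,j\}$, set

$$s_e=|\zeta_i-\zeta_j|/h,\qquad f_e=c_e|\zeta_i-\zeta_j|.$$

Since $s_e^2\le u_e$ and $\rho'$ is nonincreasing, (3) gives

$$hf_e=\omega_es_e\rho'(u_e)\le C\omega_e(1+s_e)^{-3},\qquad h\sum_ef_es_e^2\le CF.\tag{6}$$

Send the amount $f_e$ along $e$, from the larger value of $\zeta$ to the smaller one. This flow is acyclic, and by (4) the net outflow at node $i$ is $\xi_i-\zeta_i$.

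By flow decomposition [1, Theorem 3.5], the flow is a sum of flows of amounts $a_P>0$ along simple directed paths $P$. Each path starts at a node with positive net outflow and ends at a node with negative net outflow. In particular, $\sum_{P\ni e}a_P=f_e$, and the paths having $i$ as an endpoint carry the total amount $|\xi_i-\zeta_i|$. For every set $I$ of nodes, it follows that

$$\sum_{P\text{ with an endpoint in }I}a_P\le\sum_{i\in I}\|x_i-z_i\|\le\sqrt{|I|F}.\tag{7}$$

The *drop* of a path from $i$ to $j$ is $d_P=\zeta_i-\zeta_j$. The signs of the outflows and Lemma 3 give

$$d_P\le\xi_i-\xi_j,\qquad\sum_Pa_Pd_P\ge\frac{A}{C\Lambda}.\tag{8}$$

Moreover, $d_P^2\le mh^2\sum_{e\in P}s_e^2$, so (6) gives $\sum_Pa_Pd_P^2\le CmhF$. By the Cauchy–Schwarz inequality, every subfamily $\mathcal F$ of the paths satisfies

$$\sum_{P\in\mathcal F}a_Pd_P\le C\Bigl(mhF\sum_{P\in\mathcal F}a_P\Bigr)^{1/2}.\tag{9}$$

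Applying (7)–(9) to the whole family, we obtain

$$A\le C\Lambda(mF)^{3/4}\alpha^{-1/4}\le Cm\,\alpha^{-1/4}F\qquad\text{if }F\ge1.\tag{10}$$

Call an edge *weak* if $\omega_e<m^{-3}$. Call a path *retained* if it has no weak edge and its endpoints lie in different clusters. Let $T_i$ be the total amount of the retained paths containing $i$. Finally, let $G$ be a largest cluster and put $m'=m-|G|$.

**Lemma 4.** *Suppose that $A\ge F/\Lambda$ and $F\ge C\Lambda^4$, with $C$ sufficiently large. Then $m'\ge1$. Moreover, let $b_1,\dots,b_m\ge0$ satisfy $\sum_ib_i\le5$. Then there are a retained path, with drop $d$ and $k\ge1$ cut edges, and a set $V$ of $N$ of its nodes, such that $|\zeta_i-\zeta_j|\ge h$ for distinct $i,j\in V$ and*

$$F\lesssim m'd^2,\qquad kF\lesssim\frac dh\lesssim N,\qquad\sum_{i\in V}\frac{b_i}{hT_i}\lesssim\frac NF.\tag{11}$$

*Furthermore, every $U\subseteq V$ satisfies*

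$$h\sum_{i\in U}T_i\le C\sum_{j=1}^m\max\bigl\{\omega_{ij}:\ i\in U\setminus\{j\},\ \{i,j\}\text{ not weak}\bigr\},\tag{12}$$

*where an empty maximum is zero.*

*Proof.* If the endpoints $i,j$ of a path lie in the same cluster, then $d_P=(\zeta_i-\eta_i)+(\eta_j-\zeta_j)$. Hence such paths contribute to $\sum a_Pd_P$ at most

$$\sum_i\Bigl[(\xi_i-\zeta_i)_+(\zeta_i-\eta_i)_++(\zeta_i-\xi_i)_+(\eta_i-\zeta_i)_+\Bigr]\le\frac14\sum_i(\xi_i-\eta_i)^2\le\frac14.$$

By (6), the weak edges carry a total flow of at most $C/(mh)$. By (9), the paths using them contribute at most $C\sqrt F$. The full sum is at least $F/(C\Lambda^2)$ by (8), so the lower bound on $F$ implies

$$\sum_{P\text{ retained}}a_Pd_P\gtrsim F.$$

In particular, retained paths exist and $m'\ge1$.

For a retained path with $k_P$ cut edges, define

$$\Psi(P)=\frac1{\sqrt{m'F}}+hk_P+\frac hF\sum_{e\in P}s_e^2+\sum_{i\in P}\frac{b_i}{T_i}.$$

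We have $\sum_{P\text{ retained}}a_P\Psi(P)\le C$. For the first term, this follows from (7), because each retained path has an endpoint outside $G$. For the second and third terms, it follows from (5) and (6). The fourth term contributes at most $\sum_ib_i$.

Some retained path therefore has $\Psi(P)\lesssim d_P/F$. For this path,

$$F\lesssim m'd^2,\qquad kF\lesssim\frac dh,\qquad\sum_{e\in P}s_e^2\lesssim\frac dh,\qquad\sum_{i\in P}\frac{b_i}{hT_i}\lesssim\frac d{hF}.$$

To construct $V$, select the first node of $P$. Then repeatedly select the first node whose value of $\zeta$ is at least $h$ below that of the last selected node. Removing the edges that enter selected nodes leaves $N$ pieces, each with a drop smaller than $h$. Thus

$$\frac dh\le N+\Bigl(N\sum_{e\in P}s_e^2\Bigr)^{1/2}.$$

It follows that $d/h\lesssim N$, which proves (11).

Finally, $T_i$ is at most the total flow on the non-weak edges at $i$. The separation of $V$ gives $\sum_{i\in U}(1+|\zeta_i-\zeta_j|/h)^{-3}\le C$ for every $j$. So (12) follows from (6). ∎

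### 3.2 The Role of the Weights

**Proposition 1.** *Let $z$ be stationary, with $A\ge F/\Lambda$. Then*

1. *$F\lesssim m$ for any nonnegative weights;*
2. *$F\lesssim\sqrt\kappa$ if $\max w_{ij}\le\kappa\min w_{ij}$;*
3. *$F\lesssim m^{6n/(7n+2)}$ if the weights are Gaussian.*

*Proof.* The three right-hand sides are at least 1. We may therefore assume that $F\ge C\Lambda^C$, with $C$ as large as needed, and apply Lemma 4.

**Part 1.** By (11), $F\lesssim N\le m$.

**Part 2.** Choose

$$b_i=\frac{\mathbf 1[i\notin G]}{m'}+\frac{(\zeta_i-\eta_i)^2}{F}.$$

Since $\|z-y\|\le\sqrt F+1$, these numbers sum to at most 5. Since $N\gtrsim F$, we may assume $N\ge4$.

Let $\eta_G$ be the value of $\eta$ on $G$. At most $N/4+1\le N/2$ nodes of $V$ satisfy $|\zeta_i-\eta_G|<Nh/8$. Let $U$ consist of the other nodes of $V$. For $i\in U\cap G$, (11) gives $b_i\gtrsim d^2/F\gtrsim1/m'$. For $i\in U\setminus G$, we have $b_i\ge1/m'$ by definition. By (11), (12) and the Cauchy–Schwarz inequality,

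$$\frac NF\gtrsim\frac1{m'}\cdot\frac{|U|^2}{h\sum_{i\in U}T_i}\gtrsim\frac{N^2}{mm'\max_e\omega_e}.$$

Every node is incident to at least $m'$ cut edges, so (5) gives $mm'\min_e\omega_e\le2$. Hence $F^2\lesssim NF\lesssim\kappa$.

**Part 3.** Choose $b_i=F^{-1}\sum_{j\ne i}\omega_{ij}\rho(u_{ij})$, so that $\sum_ib_i\le2$. The path has a non-weak edge, and therefore $\lambda\ge m^{-3}$. Define $R>0$ by

$$\gamma R^2=1+\ln(\lambda m^3).$$

Then $\gamma R^2\ge1$, and $\|x_i-x_j\|\le R$ on every non-weak edge. We proceed in four steps.

*Step 1: there are $\delta\gtrsim R$ and $V'\subseteq V$, with $|V'|\gtrsim N$, such that $\|x_i-x_j\|\ge\delta$ for distinct $i,j\in V'$.*

Distinct $i,j\in V$ have $\|z_i-z_j\|\ge h$, so $\omega_{ij}\rho(1)\le F\lesssim m$. Taking logarithms,

$$\gamma\|x_i-x_j\|^2\ge\gamma R^2-C_2\Lambda$$

for a constant $C_2$. If $\gamma R^2\ge2C_2\Lambda$, we can take $V'=V$ and $\delta=R/\sqrt2$.

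Otherwise, put $\delta=1/(\gamma R)\ge R/(2C_2\Lambda)$. Let $V'$ be a maximal subset of $V$ whose samples are at mutual distance at least $\delta$. Assign each node of $V$ to a node of $V'$ whose sample is at distance less than $\delta$ from its own. This partitions $V$ into $|V'|$ groups.

Consider a group $U$ with $|U|\ge2$, and set

$$M=\sum_{j=1}^m\ \min_{i\in U\setminus\{j\}}\omega_{ij}.$$

If $i,i'\in U\setminus\{j\}$ and $\{i,j\}$ is not weak, then

$$\gamma\bigl(\|x_{i'}-x_j\|^2-\|x_i-x_j\|^2\bigr)\le\gamma(4\delta R+4\delta^2)\le8.$$

Thus $\omega_{ij}\le\exp(8)\,\omega_{i'j}$, and (12) gives $h\sum_{i\in U}T_i\le CM$.

For distinct $i,i'\in U$, every $z_j$ is at distance at least $h/2$ from $z_i$ or from $z_{i'}$. Hence $b_i+b_{i'}\ge\rho(1/4)M/F$. So all nodes of $U$, with at most one exception, have $b_i\ge\rho(1/4)M/(2F)$. The Cauchy–Schwarz inequality now yields

$$\sum_{i\in U}\frac{b_i}{hT_i}\ge\frac{(|U|-1)^2}{CF},$$

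which is trivially true for singletons as well. Summing over the groups and using (11), we get $\sum_U(|U|-1)^2\lesssim N$, and so $\sum_U|U|^2\lesssim N$. Since $N^2\le|V'|\sum_U|U|^2$, it follows that $|V'|\gtrsim N$.

*Step 2: a packing estimate.*

The path meets at most $k+1\le2k$ clusters. Put $q=|V'|/(4k)$. By Step 1 and (11), $q\gtrsim F$, so we may assume $q\ge1$.

A ball of radius $r=\delta q^{1/n}/4$ contains at most $q$ samples indexed by $V'$. Indeed, if $q^{1/n}<2$, it contains at most one. Otherwise, comparing volumes gives the bound $(1+2r/\delta)^n\le q$.

At least half of the nodes of $V'$ therefore satisfy $\|x_i-y_i\|\ge r$. By (5), $|V'|r^2/2\le1$, and hence

$$kR^2F^{1+2/n}\lesssim1.\tag{13}$$

The constants are uniform in $n$ because $2/n\le2$.

*Step 3: an estimate of the drop.*

Deleting the cut edges splits the path into at most $2k$ pieces, on each of which $\eta$ is constant. Let $\Delta_j$ be the difference between the largest and the smallest value of $\xi$ on the $j$-th piece.

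One of these two values is at distance at least $\Delta_j/2$ from $\eta$. Walk along the piece from a node attaining it towards a node attaining the other. Each step changes $\xi$ by at most $R$, so the first $\lfloor\Delta_j/(4R)\rfloor+1$ nodes satisfy $|\xi_i-\eta_i|\ge\Delta_j/4$. The piece thus contributes at least $\Delta_j^3/(64R)$ to $\|x-y\|^2$.

By (5), $\sum_j\Delta_j^3\le64R$. Then (8) and Hölder's inequality give

$$d\le kR+\sum_j\Delta_j\le kR+C(k^2R)^{1/3}.\tag{14}$$

*Step 4: conclusion.*

Put $\beta=1+2/n$. From (13) and (14),

$$d^2\lesssim k^2R^2+(k^4R^2)^{1/3}\lesssim kF^{-\beta}+kF^{-\beta/3}\lesssim kF^{-\beta/3}.$$

By (11), $F\lesssim md^2$ and $k\lesssim m/F$. Therefore $F^{2+\beta/3}\lesssim m^2$, that is, $F\lesssim m^{6n/(7n+2)}$. ∎

### 3.3 The Bound along a Warm-Start Sequence

**Theorem 1.** *Let $\Gamma=\min\{m,\sqrt\kappa\}$ for weights within a factor $\kappa\in[1,\infty]$, or $\Gamma=m^{6n/(7n+2)}$ for Gaussian weights. For every warm-start sequence $\{z^t\}$ and each of its limit points $\bar z$,*

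$$\phi(\bar z)\le\sup_tg(z^t;\alpha_t)\le C(1+\ln m)^C\,\Gamma\,\phi^*,$$

*where $C$ depends only on $\rho$.*

*Proof.* By Remark 1, assume $\phi^*=1$. Let $F_t$ and $A_t$ be the values of $F$ and $A$ at stage $t$. Since $g$ is concave in $\alpha$,

$$F_{t+1}\le g(z^t;\alpha_{t+1})\le F_t+\frac{\alpha_{t+1}-\alpha_t}{\alpha_t}A_t\le2F_t.\tag{15}$$

Put $\bar\alpha=(1+\sqrt{2C_1})^{-2}$. We first show that

$$F_t\le C_1\qquad\text{if }t=1\text{ or }\alpha_t\le\bar\alpha.\tag{16}$$

For $t=1$, Lemma 1 gives $\|z^1_i-y_i\|\le D$, so Lemma 2 applies. If $t\ge2$ and $\alpha_t\le\bar\alpha$, induction and (15) give $F_t\le2C_1$. Then $\|z^t-y\|\le1+\sqrt{2C_1}$, and Lemma 2 applies again.

By Proposition 1 and (10), there is a number $B$, with $C_1\le B\lesssim\Gamma$, such that

$$F_t>B\ \Longrightarrow\ A_t\le\theta(\alpha_t)F_t,\qquad\text{where }\theta(\alpha)=\min\bigl\{1/\Lambda,\ Cm\,\alpha^{-1/4}\bigr\}.$$

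Suppose $F_t>B$, and let $t_0$ be the smallest index such that $F_{t_0},\dots,F_t$ all exceed $B$. By (16), $t_0\ge2$ and $\alpha_{t_0}>\bar\alpha$. By (15), $F_{t_0}\le2B$.

For $\alpha\in[\alpha_j,\alpha_{j+1}]$, we have $\theta(\alpha_j)/\alpha_j\le4\theta(\alpha)/\alpha$. Iterating (15) thus gives

$$F_t\le2B\exp\Bigl(4\int_{\bar\alpha}^\infty\theta(\alpha)\,\frac{d\alpha}\alpha\Bigr).$$

The integral over $[\bar\alpha,m^4]$ is at most $\ln(m^4/\bar\alpha)/\Lambda\le C$. The remaining part is at most $Cm\int_{m^4}^\infty\alpha^{-5/4}\,d\alpha\le C$. Hence $\sup_tF_t\le CB$.

Finally, for fixed $\alpha$ and large $t$, we have $g(z^t;\alpha)\le F_t$. By continuity, $g(\bar z;\alpha)\le\sup_tF_t$. Letting $\alpha\to\infty$ completes the proof. ∎

**Remark 2.** In the experiments of [5], the data lie in $[-1,1]^n$, $\gamma=0.1$ and $\alpha_1=1$. Thus $\kappa\le\exp(0.4n)$ and $\alpha_1D^2\le4n$. The condition on $\alpha_1$ was used only to apply Lemma 2, whose proof also works with $4n$ in place of 1 if $C_1$ may depend on $n$. So, for fixed $n$ and exact stationary points, the objective value in that setting stays within a polylogarithmic factor of $\phi^*$ at every stage.

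## 4 Worst-Case Instances

The lower bounds use a mechanism known in fracture mechanics: a chain of softening springs can remain unbroken, as a local minimizer, when breaking it would cost much less (see, e.g., [4]). We first give a condition under which a chain never breaks, and then arrange the samples so that the loss is as large as possible.

### 4.1 Solving the Approximating Problem on a Chain

**Proposition 2.** *There is a constant $K\ge1$, depending only on $\rho$, with the following property. Suppose that $D>0$, that $\omega_{i,i+1}=KD^2$ for $1\le i<m$, and that the other $\omega_{ij}$ have sum $W\le D^2$. Then there are local minimizers $z(\alpha)$ of $g(\cdot\,;\alpha)$, $\alpha>0$, such that*

1. *$\{z(\alpha_t)\}$ is a warm-start sequence for every schedule;*
2. *$z(\alpha)\to x$ as $\alpha\to0$, and every $z_i(\alpha)$ tends to the sample mean $\bar x$ as $\alpha\to\infty$;*
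3. *if $W\le D^2/m$, then $z(\cdot)$ is continuously differentiable and $\nabla_z^2g(z(\alpha);\alpha)\succeq2I$.*

*Proof.* Put $\sigma=\rho'(0)$, and choose $\tau>0$ such that $\rho'(u)+2u\rho''(u)\ge\sigma/2$ on $[0,2\tau]$. Let $\tilde\rho$ agree with $\rho$ on this interval and continue along the tangent line at $2\tau$. Then $\sigma/2\le\tilde\rho'\le\sigma$.

Define $\tilde g$ by using $\tilde\rho$ in (2) on the edges $\{i,i+1\}$ and $\rho$ on all other edges. This function is coercive and continuously differentiable. Let $z=z(\alpha)$ be one of its global minimizers. It satisfies (4), with modified chain coefficients

$$\tfrac12\sigma\alpha KD^2\le c_{i,i+1}\le\sigma\alpha KD^2.\tag{17}$$

By Lemma 1, all distances among the samples and the centroids are at most $D$.

We bound the forces $p_i=c_{i,i+1}(z_{i+1}-z_i)$, with $p_m=0$, by a discrete form of Landau's interpolation argument. Summing (4) over the first $i$ nodes and using (3) on the edges outside the chain, we get

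$$\Bigl\|p_i-\sum_{j\le i}(z_j-x_j)\Bigr\|\le\varepsilon:=C\sqrt\alpha\,D^2.$$

Hence $\|p_j-p_i\|\le(j-i)D+2\varepsilon$ for $i\le j\le m$.

Fix $i$, and suppose that $\Phi=\|p_i\|\ge8\varepsilon$. Let $v=p_i/\Phi$. Then $v^Tp_j\ge\Phi/2$ for all $j\le m$ in the range $i\le j\le i+\Phi/(4D)$. Since $p_m=0$, this range ends before $m$. It contains at least $\Phi/(4D)$ integers. Summing $v^T(z_{j+1}-z_j)$ over them and using (17), we obtain

$$D\ge\frac\Phi{4D}\cdot\frac\Phi{2\sigma\alpha KD^2}.$$

Whether or not $\Phi\ge8\varepsilon$, it follows that $\Phi\le CD^2\sqrt{\alpha K}$. By (17), for $K$ sufficiently large,

$$\alpha\|z_{i+1}(\alpha)-z_i(\alpha)\|^2\le C/K\le\tau\qquad\text{for all }i<m\text{ and }\alpha>0.\tag{18}$$

Thus $g=\tilde g$ near $z(\alpha)$, which is therefore a local minimizer of $g$. For $\alpha<\alpha'\le2\alpha$, (18) also gives

$$g(z(\alpha');\alpha')=\tilde g(z(\alpha');\alpha')\le\tilde g(z(\alpha);\alpha')=g(z(\alpha);\alpha').$$

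This proves claim 1.

As $\alpha\to0$, we have $\|z(\alpha)-x\|^2\le\tilde g(x;\alpha)\to0$. As $\alpha\to\infty$, the differences between centroids vanish by (18), while their mean is $\bar x$ by Lemma 1. This proves claim 2.

For claim 3, note that the functions

$$v\mapsto\tilde\rho(\alpha\|v\|^2)-\tfrac12\sigma\alpha\|v\|^2\qquad\text{and}\qquad v\mapsto\rho(\alpha\|v\|^2)+C\alpha\|v\|^2$$

are convex. So the penalty of $\tilde g$ is a convex function plus the quadratic form

$$\tfrac12\sigma\alpha KD^2\sum_{l<m}\|z_{l+1}-z_l\|^2-C\alpha\sum_{j>i+1}\omega_{ij}\|z_i-z_j\|^2.$$

Since $\|z_i-z_j\|^2\le m\sum_l\|z_{l+1}-z_l\|^2$, this form is nonnegative when $W\le D^2/m$ and $K\ge2C/\sigma$. Then $z(\alpha)$ is the unique stationary point of $\tilde g$, and the Hessian there is at least $2I$. The implicit function theorem shows that $z(\cdot)$ is continuously differentiable. ∎

### 4.2 The Data Sets

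Under the hypotheses of Proposition 2, the warm-start sequence converges to a point $\bar z$ with $\phi(\bar z)=\sum_i\|x_i-\bar x\|^2$. We apply this to two families of instances, whose number of samples is denoted by $m_0$.

**Case (i): two groups.** Let $m_0$ be even. Put the first $m_0/2$ samples at the origin and the others at a fixed unit vector, so that $D=1$. Set $\omega_{i,i+1}=K$, and $\omega_{ij}=m_0^{-2}$ on the other edges.

The weights differ by a factor of at most $Km_0^2$, and $W\le1$. Since $\phi^*\le\phi(x)\le K+1$, Proposition 2 gives

$$\frac{\phi(\bar z)}{\phi^*}\ge\frac{m_0}{4(K+1)}.\tag{19}$$

**Case (ii): cubes joined by segments.** Here the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $n$ and $\rho$. For an odd integer $b\ge3$, put

$$s=\bigl\lceil b^{(n+2)/3}\bigr\rceil,\qquad k=\bigl\lceil\sqrt s\,\bigr\rceil.$$

Then $b\le s\le b^n$ and $k\ge2$.

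There is a lattice path that visits each point of $\{0,\dots,b-1\}^n$ once and runs from the origin to the opposite corner. It is obtained by induction on $n$, traversing the $b$ layers alternately forwards and backwards. Follow this path by $s$ unit steps in the first coordinate direction, and repeat the whole pattern periodically. The resulting path is self-avoiding.

Now multiply all coordinates by 2 and insert the midpoint of every step. Call the resulting points $x_1,x_2,\dots$. Consecutive points are at distance 1, and all other pairs are at distance at least $\sqrt2$. Indeed, by parity, a pair at distance 1 consists of a doubled vertex and a midpoint. The only lattice neighbors of a midpoint with all coordinates even are the ends of its own step.

A period has $p=2(b^n-1+s)=\Theta(b^n)$ points, and $x_{i+p}=x_i+v$ for a vector $v$ with $\|v\|=\Theta(s)$. Keep the first $k$ periods. Then

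$$m_0=kp=\Theta\bigl(b^{(7n+2)/6}\bigr),\qquad D^2=O(k^2s^2)=O(s^3).$$

Choose Gaussian weights with

$$\gamma=\ln(Km_0^3),\qquad\lambda=KD^2\exp(\gamma).$$

We get $\omega_{i,i+1}=KD^2$ and $W\le m_0^2KD^2\exp(-\gamma)=D^2/m_0$. All three claims of Proposition 2 therefore hold.

To bound $\phi^*$, give the samples of each period a common centroid, placed at the first point of that period. The cube contributes $O(b^{n+2})$ to the least squares term, and the segment contributes $O(s^3)$. The total penalty is at most $kKD^2+W$. Hence

$$\phi^*=O(ks^3).$$

On the other hand, the samples form $p$ arithmetic progressions of length $k$ and difference $v$. Thus

$$\phi(\bar z)\ge p\,\|v\|^2\,\frac{k(k^2-1)}{12}=\Omega(b^nks^3).$$

Consequently,

$$\frac{\phi(\bar z)}{\phi^*}=\Omega(b^n)=\Omega\bigl(m_0^{6n/(7n+2)}\bigr).\tag{20}$$

The cubes correspond to the packing estimate (13), and the segments to the drop estimate (14). For $n=1$, the samples are simply equally spaced.

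### 4.3 Results

**Theorem 2.** *There are constants $c,C>0$, depending only on $\rho$, and constants $c_n>0$, depending only on $\rho$ and $n$, such that for all $m\ge2$, $n\ge1$ and $\kappa\in[1,\infty]$,*

$$c\,\min\{m,\sqrt\kappa\}\ \le\ \mathcal R_\kappa(m,n)\ \le\ C(1+\ln m)^C\min\{m,\sqrt\kappa\},$$

$$c_n\,m^{6n/(7n+2)}\ \le\ \mathcal R_{\rm Gauss}(m,n)\ \le\ C(1+\ln m)^C\,m^{6n/(7n+2)}.$$

*In particular, $\sup_n\mathcal R_{\rm Gauss}(m,n)=m^{6/7+o(1)}$ as $m\to\infty$.*

*Proof.* The upper bounds follow from Theorem 1.

For the first lower bound, use (19) with the largest even $m_0$ such that $2\le m_0\le\min\{m,\sqrt{\kappa/K}\}$. For the second, use (20) with the largest odd $b\ge3$ such that $m_0\le m$, which gives $m_0=\Theta(m)$. If no such choice exists, the claimed lower bound is at most 1 once $c$ or $c_n$ is small enough, and so it holds trivially.

The last assertion follows because the upper bound is uniform in $n$, while $6n/(7n+2)$ increases to $6/7$. ∎

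## 5 Conclusions

We have determined, up to logarithmic factors, how much is lost when the global minimizers in the convergence theorem of [5] are replaced by warm-started local solutions. The ratio is $m^{6n/(7n+2)}$ for Gaussian weights and $\min\{m,\sqrt\kappa\}$ for weights within a factor $\kappa$. In the Gaussian instances, the loss occurs along a smooth curve of nondegenerate minimizers that starts at the data and ends in a single cluster.

The logarithmic factors have not been optimized. In particular, we do not know whether the ratio is bounded by a constant when all weights are equal.
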